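# Bandit Convex Optimization with Unobserved Gradient Predictions: An Exponential Barrier and How Long It Lasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under two-point feedback, gradient predictions $m_t$ with cumulative squared error $S$ yield regret $O(\sqrt{dS})$ (Wang, Barik and Tan, 2026). That guarantee requires the learner to be able to compute $m_t$. We ask how far it extends to the predictions used under full information, which are known functions of past gradients that a bandit learner never sees. Let $m_t$ be a $\Lambda$-Lipschitz function of the previous gradient, with $\Lambda\ge1$, and put $G=2d\Lambda^d$.

We first prove a barrier. In high dimension, every algorithm can be forced to suffer regret $G^{\Omega(1)}\sqrt{dS}$ for all $d\le S\le G^{cd}$, even by oblivious linear losses. We then show that the height and the length of this barrier are both optimal up to constants in the exponents. Our algorithm loses at most a factor $G^{O(1)}$, and it attains $O(\sqrt{dS})$, with a universal constant, once $S\ge G^{Cd}\log^4(2T)$. The transition therefore occurs at $\log S=\Theta(d\log d+d^2\log\Lambda)$.

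The upper bounds hold for smooth convex losses and extend to predictions with finite memory. The $O(\sqrt{dS})$ bound fails against adaptive adversaries, and it fails if Lipschitz continuity is weakened to Hölder continuity of any order below one.

## I. Introduction

In online convex optimization, a learner picks points $x_t$ in a convex set and competes with the best fixed point. If it holds a prediction $m_t$ of the next gradient, optimistic mirror descent has regret $O(\sqrt{S_T})$, where
$$S_T=\sum_{t=1}^T\|\nabla f_t(x_t)-m_t\|^2,\qquad \bar S_T=\mathbb E[S_T].\tag{1}$$
The prediction may be any function of the past gradients, such as a nonlinear autoregressive model [2].

In bandit convex optimization (BCO) with two-point feedback, the learner sees only two loss values per round. Wang, Barik and Tan [1] obtained regret $O(\sqrt{d\bar S_T})$ in this model, and a lower bound within a factor $\sqrt d$ of it. Their predictions are *admissible*, meaning computable from the bandit history. A function of the past true gradients is generally not admissible, even when the function is known.

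This leads to our question: *does the $\sqrt{d\bar S_T}$ guarantee survive when the learner knows the prediction rule but cannot see its input?*

The obvious approach is to estimate $m_t$ and give the estimate to the algorithm of [1]. This loses an exponential factor, because a rule of gain $\Lambda$ can amplify an error by $\Lambda^{\Omega(d)}$ before enough directions have been measured. We show that every algorithm suffers such a loss for a very long time. Eventually a different approach removes the loss, even though $m_t$ remains just as hard to estimate.

### A. Main Contributions

Here the rule depends on the previous gradient, $G=2d\Lambda^d$, and $\bar S_T\le S$.

- **The Unobserved-Prediction Barrier.** Regret $G^c\sqrt{dS}$ is unavoidable for $d\le S\le G^{cd}$. Even for nonexpansive rules, a bound with leading term $O(\sqrt{dS})$ needs an additive term $d^{\Omega(d)}$. For $\Lambda=2$ it needs $2^{\Omega(d^2)}$.
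- **Matching Upper Bounds.** The factor is never worse than $G^{C}$, and an additive term $G^{Cd}\log^2(2T)$ removes it. This holds for every Lipschitz rule, every convex body and smooth convex losses.
- **Necessity of the Assumptions.** Adaptive adversaries force regret $G^c\sqrt S$ for arbitrarily large $S$. Hölder rules force regret polynomial in $T$ while $S$ stays bounded.

**Table I.** Regret for linear losses, with diameter and Lipschitz constant of order one. All rows except the first use two-point feedback.

| Prediction | Regime | Regret | Source |
|---|---|---|---|
| Any rule | Full information | $O(\sqrt S)$ | [2] |
| Admissible | | $O(\sqrt{dS})$ | [1] |
| Unobserved, identity rule | | $O(d^{3/2}\sqrt S)$ | [3], [4] |
| Unobserved, Lipschitz rule | $d\le S\le G^{cd}$ | $G^{\Theta(1)}\sqrt{dS}$ | Theorems 3.1(a), 4.4(b) |
| Unobserved, Lipschitz rule | $S\ge G^{Cd}\log^4(2T)$ | $O(\sqrt{dS})$ | Theorem 4.4(a) |
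| Unobserved, Lipschitz rule | Adaptive, $S\ge d$ | $\ge G^c\sqrt S$ | Theorem 3.1(b) |
| Unobserved, Hölder rule | $S=d$ | $\ge T^{c/4}$ | Corollary 3.2 |

### B. Related Works

**Two-Point BCO.** The worst-case rate is $\Theta(\sqrt{dT})$ [5], [6], and [1] refines it for admissible predictions. For the identity rule and linear losses, $S_T$ is the gradient variation. Chiang et al. [3] and Yu et al. [4] treat that case by storing the last observation of each coordinate. We study the whole class of Lipschitz rules and do not optimize for any single member.

**Unobserved Predictions.** Rakhlin and Sridharan [2] bound bandit regret by the error of a full-information statistic plus the error of estimating it, and they ask which statistics can be estimated well. The running mean is one [7]. Proposition 3.3 and Theorem 4.4 show that a statistic can be used without being estimated well. Our algorithm offsets estimation variance by biasing its play. Bubeck et al. [8] and Zhang [9] use this idea for path-length bounds in multi-armed bandits. We also use eigenbasis sampling [10] and a smoothed potential [11].

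**Information in Projections.** Distributions can be far apart although their one-dimensional projections are very close. Quantitative Cramér–Wold theorems measure this gap [12], [13]. Our lower bound builds such distributions for adaptively chosen projections, by random coding in the style of Wyner's soft-covering argument [14]. Our decoder is a multiscale form of random Fourier features [15]. Our tracker uses a covering argument of the kind found in embedding theorems [16].

## II. Problem Setup and Preliminaries

**Notation.** Let $\mathbb B$ and $\mathbb S^{d-1}$ be the Euclidean unit ball and sphere, and let $\Pi_{\mathcal K}$ be projection onto $\mathcal K$. Write $\|x\|_H^2=x^\top Hx$. For tuples $\mathbf a,\mathbf v\in(\mathbb R^d)^k$, put $|\mathbf a|=\max_i\|a_i\|$ and $\mathbf v\cdot\mathbf a=(\langle v_i,a_i\rangle)_{i\le k}$. On $\mathbb R^k$, $|\cdot|$ is the maximum norm. The constants $c,C>0$ and those hidden by $\lesssim$ are universal. We have not optimized them.

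**Protocol.** The domain $\mathcal X$ is compact and convex, has diameter $D$, and contains $r\mathbb B$ for some $r>0$. In round $t$ the learner chooses $x_t,x_t'\in\mathcal X$ and observes $f_t(x_t)$ and $f_t(x_t')$. Its regret is
$$\mathfrak R_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).$$
The losses are *oblivious*, that is, independent of the learner's randomness, unless stated otherwise. An *adaptive* adversary may use the queries of earlier rounds.

**Assumption 2.1 (Losses).** Each $f_t$ is convex and $\beta$-smooth on $\mathcal X$, with $\|\nabla f_t\|\le L$.

**Assumption 2.2 (Prediction Rule).** The learner knows maps $\phi_t:(\mathbb R^d)^k\to L\mathbb B$ satisfying $\|\phi_t(\mathbf a)-\phi_t(\mathbf a')\|\le\Lambda|\mathbf a-\mathbf a'|$, where $\Lambda\ge1$. The prediction in (1) is
$$m_t=\phi_t\big(\nabla f_{t-1}(x_{t-1}),\dots,\nabla f_{t-k}(x_{t-k})\big),$$
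with zero gradients before round one. The learner is not shown $m_t$.

We call $k$ the *memory* and $\Lambda$ the *gain*, and we set $G=2^kd\Lambda^{k^2d}$. As in [1], $S_T$ is measured along the learner's trajectory. For oblivious linear losses it does not depend on the learner.

## III. The Unobserved-Prediction Barrier

### A. The Lower Bound

**Theorem 3.1.** *There are universal constants $c>0$ and $d_0\ge1/c$ with the following property. Let $d\ge d_0$, $\Lambda\ge1$ and $k=1$. There are a domain with $r=1/2$ and $D\le5$, and a periodic rule of gain $\Lambda$ with $L=6$, such that for every $S\ge d$ there is a horizon $T\le G^3S$ at which the following hold for every algorithm.*

*(a) If $S\le G^{cd}$, a random oblivious sequence of linear losses has $\bar S_T\le S$ and*
$$\mathbb E[\mathfrak R_T]\ge G^c\sqrt{dS}.$$

*(b) With no upper limit on $S$, an adaptive adversary with linear losses has $\bar S_T\le S$ and*
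$$\mathbb E[\mathfrak R_T]\ge G^c\sqrt S.$$

The hard instance works in blocks of $\Theta(d)$ rounds. In each block the adversary writes a codeword into half of the gradient coordinates. This costs little prediction error, because the rule amplifies what has already been written. The domain is shaped so that the learner cannot profit from these coordinates.

In the last round of the block, the rule maps the codeword to a vector in the other coordinates. An observer of the gradients would know that vector almost exactly. Through the learner's measurements, it is within total variation $G^{-\Omega(d)}$ of fresh Gaussian noise. The block can therefore be repeated $G^{\Omega(d)}$ times before the learner can tell the difference. An adaptive adversary can also subtract the learner's tiny posterior mean, and then it can continue forever.

### B. Hölder Rules and Plug-In Estimates

Rescaling the instance shows that Lipschitz continuity cannot be weakened.

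**Corollary 3.2.** *Let $0<\alpha<1$ and $d\ge\max\{d_0,2/(1-\alpha)\}$. For arbitrarily large $T$ there is a memory-one rule with $\|\phi_t(g)-\phi_t(g')\|\le\|g-g'\|^\alpha$ for which oblivious linear losses with $\bar S_T\le d$ force $\mathbb E[\mathfrak R_T]\ge T^{c/4}$.*

The difficulty of estimating the prediction does not fade with time.

**Proposition 3.3.** *Let $d\ge4$ and $n=\lfloor d/4\rfloor$. For every multiple $T$ of $n$, there are a memory-one rule of gain $\Lambda$ and random oblivious linear losses with constant $S_T>0$ such that every algorithm and every admissible prediction $\tilde m_t$ satisfy*
$$\mathbb E\sum_{t=1}^T\|\nabla f_t(x_t)-\tilde m_t\|^2\ge\frac n2\Lambda^{n-1}S_T.$$

So the intrinsic prediction error defined in [1] can exceed $S_T$ by an exponential factor at arbitrarily long horizons. No choice of admissible prediction in the bound of [1] gives the result of the next section.

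## IV. Beyond the Barrier: Tracking, Decoding and Betting

Replacing $f_t(x)$ by $f_t(Dx)/(LD)$ and $\phi_t(\mathbf a)$ by $\phi_t(L\mathbf a)/L$, we may assume $D=L=1$. Units are restored in Theorem 4.4. Put $\bar d=d+k$.

### A. The TP-Bet Algorithm

The algorithm makes a small move against a very noisy estimate of $m_t$. The profit from this move is linear in the estimate, so only the *mean* of the estimate has to be accurate. The profit pays for the variance of the gradient estimator. There are three components.

**Potential.** For a query radius $\delta$, let $\mathcal K=(1-\delta/r)\mathcal X$, so that $\mathcal K+\delta\mathbb B\subseteq\mathcal X$. Let $Z$ have density $p(z)\propto e^{-d\|z\|}$ on $\mathbb R^d$, and define
$$\Phi(\theta)=\mathbb E\max_{x\in\mathcal K}\Big\{\langle\theta+Z,x\rangle-\tfrac12\|x\|^2\Big\}.$$

**Decoder.** A decoder turns one random projection of each input into a nearly unbiased estimate of the rule's output.

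**Definition 4.1.** Let $\varepsilon>0$ and $W\ge\Lambda$. An *$(\varepsilon,W)$-decoder* for $\phi$ at $\boldsymbol\mu$ is a map $\Psi:(\mathbb S^{d-1})^k\times\mathbb R^k\to\mathbb R^d$ that is $W$-Lipschitz in its second argument, has $\Psi(\mathbf v,0)=\phi(\boldsymbol\mu)$, and satisfies
$$\big\|\mathbb E_{\mathbf v}\Psi(\mathbf v,\mathbf v\cdot\mathbf a)-\phi(\boldsymbol\mu+\mathbf a)\big\|\le\varepsilon|\mathbf a|+1/T\qquad\text{for }|\mathbf a|\le2.$$
Here the components of $\mathbf v$ are independent and uniform.

The constant map $\phi(\boldsymbol\mu)$ is a $(\Lambda,\Lambda)$-decoder. A smaller bias is available at the cost of a larger $W$.

**Lemma 4.2.** *For $0<\varepsilon\le1$, every $\Lambda$-Lipschitz $\phi$ has an $(\varepsilon,W)$-decoder at every $\boldsymbol\mu$, with $W=(C\Lambda/\varepsilon)^{kd+3}\log(2T)$.*

**Tracker.** The decoder needs a rough estimate $\boldsymbol\mu_t$ of the last $k$ gradients. Let $F_{s,t}$ be the composition of the maps
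$$\mathbf a\mapsto(\phi_i(\mathbf a),a_1,\dots,a_{k-1}),\qquad i=s+1,\dots,t.$$
It is $\Lambda^{t-s}$-Lipschitz for $|\cdot|$. Let $v_t$ and $\ell_t$ be the direction and slope in Algorithm 1. Write $\mathbf v_t=(v_t,\dots,v_{t-k+1})$, and define $\boldsymbol\ell_t$ likewise.

Set $n=8k^2d$, $A=\Lambda^n$, $\lambda=1/(100dA^2)$ and $\mathbf u_0=0$. The window $(jn,jn+n]$ contains $4kd$ of the algorithm's forced halves. Let $\mathcal T_j$ be the set of their last rounds. At the end of the window, compute
$$\hat{\mathbf z}\in\arg\min_{\mathbf z}\Big\{\lambda|\mathbf z-\mathbf u_j|+\max_{t\in\mathcal T_j}\big|\mathbf v_t\cdot F_{jn,t}(\mathbf z)-\boldsymbol\ell_t\big|\Big\},\qquad\mathbf u_{j+1}=F_{jn,jn+n}(\hat{\mathbf z}).\tag{2}$$
For $t\ge k$, put $\boldsymbol\mu_t=F_{jn,t}(\mathbf u_j)$ with $j=\lfloor(t-k)/n\rfloor$. Then $|\boldsymbol\mu_t|\le1$, and $\boldsymbol\mu_t$ uses no observation after round $t-k$.

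---

**Algorithm 1: TP-Bet**

**Input:** bet size $\gamma$ and decoder parameters $(\varepsilon,W)$.

**Initialize:** $\eta=\gamma/(768\bar d)$, $\zeta=1/(dWT)$, $\delta=\min\{r/(2T),\zeta/\beta\}$ and $\theta_1=0$.

For each block $b=1,2,\dots$ of $2k$ rounds:

1. Set $y_t=\nabla\Phi(\theta_b)$ and $H_t=\nabla^2\Phi(\theta_b)$ throughout the block.
2. Choose one half of the block uniformly as the *forced half*, and mark its rounds *probe*. Mark each other round *gradient*, *probe* or *free*, uniformly and independently. A *bet* is a free round whose $k$ preceding rounds are probes.
3. In each round $t$ of the block:
   - If $t$ is a bet, let $\Psi$ be the decoder for $\phi_t$ at $\boldsymbol\mu_{t-1}$, and set
   $$\hat m_t=\Psi(\mathbf v_{t-1},\boldsymbol\ell_{t-1}-\mathbf v_{t-1}\cdot\boldsymbol\mu_{t-1}),\qquad\chi_t=\frac1{\Pr(t\text{ is a bet})},\qquad s_t=\gamma\chi_tH_t\hat m_t.$$
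   Otherwise set $\chi_t=0$ and $s_t=0$.
   - In a gradient round, draw $v_t$ uniformly from an orthonormal eigenbasis of $H_t$. In other rounds, draw it uniformly from $\mathbb S^{d-1}$.
   - Play $x_t=y_t-s_t+\delta v_t$, query $x_t'=y_t-s_t-\delta v_t$, and set $\ell_t=(f_t(x_t)-f_t(x_t'))/(2\delta)$.
4. Set $\theta_{b+1}=\theta_b-\eta\hat g_b$, where $\hat g_b=6d\sum\ell_tv_t$ and the sum is over the block's gradient rounds.

---

### B. Regret Guarantees

We first give a bound for a general bet size. Let $\kappa=G^{C}$ be the constant of Lemma B.2, and put
$$\chi=2\cdot3^{k+1},\qquad\omega=1+\chi\kappa\varepsilon^2,\qquad\Xi=k\chi^2W^2\kappa\omega.$$

**Theorem 4.3.** *Suppose Assumptions 2.1 and 2.2 hold with $D=L=1$. There is a universal $c_0>0$ such that, for $0<\gamma\le\gamma_0:=c_0/((1+\beta)d\,\Xi)$, the queries of TP-Bet are feasible and*
$$\mathbb E[\mathfrak R_T]\lesssim\frac{\bar d}\gamma+\gamma\omega\bar S_T.$$

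Tuning $\gamma$ for the two decoders gives the main upper bounds.

**Theorem 4.4.** *Suppose Assumptions 2.1 and 2.2 hold. Given $S>0$, TP-Bet can be tuned to satisfy either of the following whenever $\bar S_T\le S$:*
$$\text{(a)}\quad\mathbb E[\mathfrak R_T]\le CD\sqrt{(d+k)S}+G^{Ckd}(LD+\beta D^2)\log^2(2T),$$
$$\text{(b)}\quad\mathbb E[\mathfrak R_T]\le G^{C}\big(D\sqrt S+LD+\beta D^2\big).$$

For $k\le d$, the leading term of (a) is the bound that [1] obtains when the prediction is visible. It does not depend on the gain. For the zero rule and $S=L^2T$, it is the minimax rate $LD\sqrt{dT}$.

**Remark 4.5 (Tightness).** Take $k=1$, linear losses, and $D,L$ of order one. By Theorems 3.1(a) and 4.4(b), the worst-case ratio of regret to $\sqrt{dS}$ lies between $G^c$ and $G^C$ for $d\le S\le G^{cd}$. By Theorem 4.4(a), the ratio is $O(1)$ for $S\ge G^{Cd}\log^4(2T)$. For horizons $T\le G^3S$, the barrier thus ends at
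$$\log S=\Theta(d\log G)=\Theta(d\log d+d^2\log\Lambda).$$

## V. Conclusion and Future Work

The guarantee of [1] extends to every Lipschitz rule of memory at most $d$, although the learner cannot evaluate such a rule. For memory one, the extension costs an additive term $G^{\Theta(d)}$, up to logarithms. Without that term it costs a factor $G^{\Theta(1)}$.

Several questions remain. TP-Bet uses a bound on $\bar S_T$, and its tracker and decoder are not computationally efficient. The constants in the exponents are undetermined, as is the optimal dependence on the memory.

## Appendix A. Omitted Details of Section III

Symbols introduced in this appendix are local to it.

### A. Useful Lemma

Take $d$ larger than a universal constant, and set
$$n=\lfloor d/2400\rfloor-1,\qquad\Gamma=\sum_{i=0}^{n-1}\Lambda^i,\qquad\sigma=\frac1\Gamma,\qquad\rho_j=\sigma\sum_{i=0}^{j-1}\Lambda^i.$$
Thus $\rho_j=\Lambda\rho_{j-1}+\sigma$ and $\rho_n=1$. Set also
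$$P=\frac\Gamma{\Lambda\sqrt n},\qquad\Delta=P^{-1/4},\qquad a=P^{-1/2},\qquad\epsilon=P^{-d/200},\qquad K=\frac{\sqrt d}\sigma.$$
Since $n\Lambda^{(n-1)/2}\le\Gamma\le n\Lambda^{n-1}$, we have
$$\sqrt n\le P\le\Gamma,\qquad G^{1/5000}\le P\le G,\qquad10K\le P^4.\tag{3}$$

Write vectors as $(x^{(1)},x^{(2)},x^{(3)})\in\mathbb R^{d_1}\times\mathbb R^{d_2}\times\mathbb R$, where $d_1=\lfloor(d-1)/2\rfloor$ and $d_2=d-1-d_1$. A *codeword* is a pair $w=(z,\xi)\in\mathbb S^{d_2-1}\times\mathbb R^{d_1}$. Its path is
$$p_j(w)=(0,\rho_jz,3)\quad(1\le j\le n),\qquad p_{n+1}(w)=(\xi,0,3).$$
A block consists of the $n+1$ vectors $g_j=p_j(w)+\nu_j$, where $w,\nu_1,\dots,\nu_{n+1}$ are independent. We compare two laws.

- In an *ideal block*, $z$ is uniform, $\xi\sim\mathcal N(0,a^2I_{d_1}/d)$ is independent of $z$, and $\nu_j\sim\mathcal N(0,\sigma^2I_d/d)$.
- In a *real block*, $w$ is uniform on a finite codebook $\mathcal C$, and each Gaussian $\nu_j$ is conditioned on $\|\nu_j\|\le1$.

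A *strategy* chooses, in round $j$, a $d\times3$ matrix $V_j$ with orthonormal columns as a function of its earlier observations. It then observes $o_j=V_j^\top g_j$.

**Lemma A.1 (Codebook).** *There is a codebook such that:*

1. *its vectors $z$ are pairwise more than $\Delta$ apart, and its vectors $\xi$ have norm at most $\Delta/2$;*
2. *the average of $\|\xi\|^2$ over it is at least $a^2/3$;*
3. *for every strategy, the observations from a real block and an ideal block are within total variation $\epsilon$.*

*Proof.* For $Z\sim\mathcal N(0,I_j/d)$ with $j\le d$, Gaussian concentration gives $\Pr(\|Z\|>x)\le e^{-d(x-1)^2/2}$ when $x\ge1$. Hence, in an ideal block, the events $\|\nu_j\|>1$ and $\|\xi\|>\Delta/2$ each have probability at most $P^{-d}$.

Let $\mathsf Q$ be the ideal law of $w$ conditioned on $\|\xi\|\le\Delta/2$. Draw $N=\lceil\Delta^{-d/8}\rceil$ codewords independently from $\mathsf Q$, and put $\tau=N^{-1/3}\le P^{-d/96}$. We show that each property fails with probability $o(1)$ as $d\to\infty$, uniformly in $\Lambda$.

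A spherical cap of chordal radius $\Delta$ has measure at most $\Delta^{d_2-1}$. So property 1 fails with probability at most $N^2\Delta^{d_2-1}=o(1)$. Since $\mathbb E_{\mathsf Q}\|\xi\|^2\ge0.4a^2$ and $\tau\le a^2/15$, Hoeffding's inequality gives property 2.

For property 3, let $\varphi$ be the density of $\mathcal N(0,K^{-2}I_3)$, and define
$$\psi_w(V,o)=K^{-3(n+1)}\prod_{j=1}^{n+1}\varphi\big(o_j-V_j^\top p_j(w)\big)\in[0,1].$$
The pair $(V,o)$ has at most $d^2$ entries. Each partial derivative of $\psi_w$ is at most $3K$ in absolute value. Cover the box where all entries lie in $[-5,5]$ by a grid of spacing $\tau/(3Kd^2)$. The grid has at most $(31Kd^2/\tau)^{d^2}$ points.

At each grid point, the codebook average of $\psi_w$ deviates from its $\mathsf Q$-mean by more than $\tau$ with probability at most $2\exp(-2N^{1/3})$. By (3), the union bound is $o(1)$. Outside this event, the deviation is at most $3\tau$ on the whole box.

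Now fix a strategy and use unconditioned noise. Given $w$, the observations have density $K^{3(n+1)}\psi_w(V(o),o)$, where $V(o)$ lists the matrices that the strategy chooses along $o$. The codebook mixture and the $\mathsf Q$-mixture therefore have $L^1$ distance at most
$$3\tau(10K)^{3(n+1)}\le3P^{-d/96+d/200}$$
on $[-5,5]^{3(n+1)}$. The observations leave this cube only if some $\|\nu_j\|>1$. That event and the conditionings add $O(nP^{-d})$. The total is at most $\epsilon$. ∎

We also use a consequence of maximal coupling and the Cauchy–Schwarz inequality. If two laws are within total variation $\epsilon'$, and $Y$ has second moment at most $s^2$ under both, then
$$|\mathbb E_1Y-\mathbb E_2Y|\le2s\sqrt{\epsilon'}.\tag{4}$$

### B. Proof of Theorem 3.1

**Domain and rule.** Let
$$\mathcal X=\{x:\|x^{(1)}\|\le1,\ \|x^{(2)}\|\le1+x^{(3)},\ x^{(3)}\le1\}.$$
This product of a ball and a cone contains $\frac12\mathbb B$ and has diameter $\sqrt{20}$. Define
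$$\Upsilon(q)=\sum_{(z,\xi)\in\mathcal C}\xi\,\big(1-2\|q-z\|/\Delta\big)_+.$$
The summands are $1$-Lipschitz and have disjoint supports. So $\Upsilon$ is $1$-Lipschitz, and $\Upsilon(z)=\xi$ on the codebook. The rule has period $n+1$:
$$\phi_1\equiv(0,0,3),\qquad\phi_j(g)=(0,\Pi_{\mathbb B}(\Lambda g^{(2)}),3)\ \ (2\le j\le n),\qquad\phi_{n+1}(g)=(\Upsilon(g^{(2)}),0,3).$$
Its gain is at most $\Lambda$. Along the path of a codeword, its error is at most $\sigma$ per round.

**Losses.** Let $B=\lfloor SP^2/48\rfloor$ and $T=B(n+1)\le G^3S$. Concatenate $B$ independent real blocks. In the last round of block $b$, add a shift $\vartheta_b$ with $\|\vartheta_b\|\le1$ to the first component. Set $f_t(x)=\langle g_t,x\rangle$, so that $\|g_t\|\le6$.

The prediction error in round $t$ is at most $\sigma+\|\nu_t\|+\Lambda\|\nu_{t-1}\|$, plus the norm of the shift if there is one. Since $\mathbb E\|\nu_t\|^2\le\sigma^2$ and $n\Lambda^2\sigma^2=P^{-2}$,
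$$\bar S_T\le\frac{24B}{P^2}+4\sum_b\mathbb E\|\vartheta_b\|^2\le\frac S2+4\sum_b\mathbb E\|\vartheta_b\|^2.\tag{5}$$
We always have $\|g_t^{(2)}\|\le2\le g_t^{(3)}$. The apex $(0,-1)$ is therefore optimal on the cone in every round, and
$$\mathfrak R_T\ge Y+\Big\|\sum_tg_t^{(1)}\Big\|,\qquad Y=\sum_t\langle g_t^{(1)},x_t^{(1)}\rangle.\tag{6}$$

Choose $V_t$ as a fixed function of the queries, so that its span contains $x_t$, $x_t'$ and $(x_t^{(1)},0,0)$. Given the algorithm's random seed, the observations $o_t$ determine both its feedback and $Y$. Given also the earlier blocks, the algorithm acts as a strategy within each block.

**Part (a).** Use one shift $\vartheta$ in all blocks, drawn independently and uniformly from $\{\pm h\}^{d_1}$, where $h^2=d_1a^2/(48dB)$. Then $4B\|\vartheta\|^2\le d/48$ and $B\ge d$. So $\|\vartheta\|\le1$, and (5) gives $\bar S_T\le S$. Testing against $\vartheta/\|\vartheta\|$ and using the symmetry of $\vartheta$,
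$$\mathbb E\Big\|\sum_tg_t^{(1)}\Big\|\ge B\|\vartheta\|.$$

We first bound $\mathbb EY$ when all blocks are ideal. In each last round, $g^{(1)}$ is $\vartheta$ plus fresh $\mathcal N(0,\varsigma^2I)$ noise, with $\varsigma^2\ge a^2/d$. Reveal the seed and all the other gradient components, which are independent of these variables. The remaining observation in block $b$ is equivalent to $\Pi_bg^{(1)}$, for an adaptively chosen orthogonal projection $\Pi_b$ of rank at most three.

By the chain rule, flipping the sign of $\vartheta_i$ changes the law of the data by Kullback–Leibler divergence $2h^2\varsigma^{-2}\,\mathbb E\sum_b(\Pi_b)_{ii}$. These divergences sum over $i$ to at most $6Bh^2/\varsigma^2\le d_1/8$.

Let $\mathsf t_i$ be the total variation distance between the data laws given $\vartheta_i=h$ and $\vartheta_i=-h$. Convexity and Pinsker's inequality give $\sum_i\mathsf t_i\le d_1/4$. Since $\mathbb E|\mathbb E[\vartheta_i\mid\text{data}]|=h\mathsf t_i$,
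$$\mathbb E\big\|\mathbb E[\vartheta\mid\text{data}]\big\|^2\le h^2\sum_i\mathsf t_i\le\|\vartheta\|^2/4.$$
Each $x_t^{(1)}$ is a function of the data and has norm at most one. Apart from the shift, $g_t^{(1)}$ is centered and independent of $x_t$. Hence $\mathbb E_{\rm ideal}Y\ge-B\|\vartheta\|/2$.

Now apply Lemma A.1 block by block, conditionally on $\vartheta$ and the seed. The real and ideal observation sequences are within total variation $B\epsilon$. Under both laws $\mathbb EY^2\lesssim T^2$. By (4) and (6),
$$\mathbb E[\mathfrak R_T]\ge\tfrac12B\|\vartheta\|-CT\sqrt{B\epsilon}.$$
The first term is at least a constant times $a\sqrt{dB}\gtrsim\sqrt P\sqrt{dS}$. If $S\le P^{d/1000}$, the second is at most $CdP^{3-d/1000}\le1$. Part (a) follows from (3).

**Part (b).** In each block let $\bar\xi=\mathbb E[\xi\mid o_1,\dots,o_n]$, conditionally on the seed and the earlier blocks. By Bayes' rule, $\bar\xi$ depends only on $(V_j,o_j)_{j\le n}$. An adaptive adversary can therefore compute it, and we let it use the shift $-\bar\xi$. Each $g_t^{(1)}$ is then centered given the seed and the past observations, so $\mathbb EY=0$.

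To bound the shift, consider an unshifted block. Follow the algorithm for $n$ rounds, and then measure along $(\bar\xi/\|\bar\xi\|,0,0)$. Where this is undefined, use any unit vector of the first factor. The last measurement has mean $\mathbb E\|\bar\xi\|$ in a real block and mean zero in an ideal block. By (4),
$$\mathbb E\|\bar\xi\|^2\le\mathbb E\|\bar\xi\|\le2\sqrt\epsilon.$$
Together with (5), this gives $\bar S_T\le S$.

Let $v\ge a^2/3$ be the codebook average of $\|\xi\|^2$. The vectors $Z_b=\xi_b-\bar\xi_b$ are martingale differences of norm at most one. Their conditional second moments lie in $[v/2,v]$. For $\Sigma_b=Z_1+\dots+Z_b$, expanding the fourth power gives
$$\mathbb E\|\Sigma_{b+1}\|^4\le\mathbb E\|\Sigma_b\|^4+10v\,\mathbb E\|\Sigma_b\|^2+2v.$$
As $Bv\ge1$, we obtain $\mathbb E\|\Sigma_B\|^4\le7(Bv)^2$, while $\mathbb E\|\Sigma_B\|^2\ge Bv/2$. Hölder's inequality now gives
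$$\mathbb E\|\Sigma_B\|\ge\frac{(\mathbb E\|\Sigma_B\|^2)^{3/2}}{(\mathbb E\|\Sigma_B\|^4)^{1/2}}\gtrsim\sqrt{B/P}.$$
The sum of the noises has expected norm at most $\sigma\sqrt T\le\sqrt{2B}/P$, which is of lower order. By (6), $\mathbb E[\mathfrak R_T]\gtrsim\sqrt{B/P}\gtrsim\sqrt{PS}$. Part (b) follows from (3). ∎

### C. Proof of Corollary 3.2

Take $\Lambda\ge12$, $\lambda=\Lambda^{-1/(1-\alpha)}$ and $S=d/\lambda^2\le G$. Apply Theorem 3.1(a), which gives $T\le G^4$. Multiply the losses by $\lambda$, and replace $\phi_t(g)$ by $\lambda\phi_t(g/\lambda)$. At inputs a distance $x$ apart, the new rule differs by at most
$$\min\{\Lambda x,12\lambda\}\le(\Lambda x)^\alpha(12\lambda)^{1-\alpha}\le x^\alpha.$$
The new error is at most $\lambda^2S=d$. The regret is at least $\lambda G^c\sqrt{dS}=dG^c\ge T^{c/4}$. Letting $\Lambda\to\infty$ makes $T$ arbitrarily large. ∎

### D. Proof of Proposition 3.3

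Define $\Gamma$ and $\rho_j$ as above, now with $n=\lfloor d/4\rfloor$. In each block of $n$ rounds, draw a fresh uniform $z\in\mathbb S^{d-1}$ and use the gradients $\rho_jz$. The rule is $0$ in the first round and $\Pi_{\mathbb B}(\Lambda g)$ in the others. Each block contributes exactly $n/\Gamma^2$ to $S_T$.

Before the last round, the learner has seen at most $q=2(n-1)$ adaptively chosen linear functionals of $z$. Orthonormalize them, and pad their number to $q$. After $i$ measurements, the unmeasured component of $z$ is conditionally uniform on a centered sphere in a space of dimension $d-i$. The next measurement removes a fraction $1/(d-i)$ of its squared norm in expectation.

The final unmeasured component is thus conditionally centered, with expected squared norm $1-q/d\ge1/2$. Every admissible prediction has expected squared error at least $1/2$ in the last round. The ratio of the two errors is at least $\Gamma^2/(2n)\ge n\Lambda^{n-1}/2$. ∎

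## Appendix B. Omitted Details of Section IV

We may condition on the oblivious loss sequence. We may also assume that $2k$ divides $T$, because discarding an incomplete block costs at most $2k$. Define
$$g_t=\nabla f_t(y_t),\qquad\mathbf g_t=(g_t,\dots,g_{t-k+1}),\qquad e_t=g_t-\phi_t(\mathbf g_{t-1}),\qquad Q=1+\mathbb E\sum_t\|e_t\|^2,$$
with $g_t=0$ for $t\le0$.

Let $\mathcal G$ be the $\sigma$-field generated by all marks and by the directions of the gradient rounds. Since $s_t=0$ in gradient rounds, $y_t$, $H_t$, $g_t$ and $\chi_t$ are all $\mathcal G$-measurable. Given $\mathcal G$, the probe directions are independent and uniform. We always have $|\ell_t|\le1$. In gradient and probe rounds, smoothness gives
$$|\ell_t-\langle g_t,v_t\rangle|\le\beta\delta\le\zeta.\tag{7}$$

### A. Useful Lemmas

**Lemma B.1 (Potential).** *Let $H(\theta)=\nabla^2\Phi(\theta)$. Then:*

1. *$0\preceq H(\theta)\preceq I$, and $H(\theta')\preceq2H(\theta)$ whenever $\|\theta-\theta'\|\le1/(2d)$;*
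2. *$\nabla\Phi(\theta)-H(\theta)z\in\mathcal K$ whenever $\|z\|\le1/d$;*
3. *$\Phi(0)\le1$, and $\Phi(\theta)\ge\langle\theta,y\rangle-1/2$ for all $y\in\mathcal K$.*

*Proof.* The maximum in the definition of $\Phi$ has gradient $\Pi_{\mathcal K}$. The Jacobian of $\Pi_{\mathcal K}$ exists almost everywhere, is symmetric, and lies between $0$ and $I$. Hence
$$H(\theta)=\int\nabla\Pi_{\mathcal K}(w)\,p(w-\theta)\,dw.$$
Item 1 follows because $\log p$ is $d$-Lipschitz. Differentiating $p$ instead gives
$$\nabla\Phi(\theta)-H(\theta)z=\int\Pi_{\mathcal K}(w)\,\big[p+\langle z,\nabla p\rangle\big](w-\theta)\,dw.$$
For $\|z\|\le1/d$ the bracket is a probability density, which proves item 2. Item 3 follows from $\mathcal K\subseteq\mathbb B$, $\mathbb E\|Z\|=1$ and $\mathbb EZ=0$. ∎

**Lemma B.2 (Tracking).** *For some $\kappa=G^C$, we have $\mathbb E\sum_{t=k}^T|\mathbf g_t-\boldsymbol\mu_t|^2\le\kappa Q$.*

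*Proof.* Induction on $t$ gives
$$|F_{s,t}(\mathbf g_s)-\mathbf g_t|\le\Lambda^{t-s}\sum_{s<i\le t}\|e_i\|.\tag{8}$$
Fix a complete window $j$, and condition on $\mathcal G$ and the earlier probes. Write $F_t=F_{jn,t}$ and $\mathbf z^\star=\mathbf g_{jn}$, and put
$$R_j=|\mathbf u_j-\mathbf z^\star|,\qquad\xi_j=\zeta+A\sum_{jn<t\le jn+n}\|e_t\|,\qquad\tau=\lambda R_j+\xi_j.$$
These quantities are now fixed. By (7) and (8), the objective in (2) is at most $\tau$ at $\mathbf z^\star$, and hence at $\hat{\mathbf z}$. In particular, $|\hat{\mathbf z}-\mathbf u_j|\le\tau/\lambda$.

This ball has a $(\tau/A)$-net of size at most $(3A/\lambda)^{kd}$. The net point $\mathbf z$ nearest to $\hat{\mathbf z}$ satisfies
$$|\mathbf v_t\cdot(F_t(\mathbf z)-F_t(\mathbf z^\star))|\le3\tau\qquad\text{for all }t\in\mathcal T_j.\tag{9}$$

Suppose $R_{j+1}>(s+2)\tau$. Then $|F_{jn+n}(\mathbf z)-F_{jn+n}(\mathbf z^\star)|>s\tau$. Since $F_{t,jn+n}$ is $A$-Lipschitz, it follows that $|F_t(\mathbf z)-F_t(\mathbf z^\star)|>s\tau/A$ throughout the window.

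A uniform $v$ satisfies $\Pr(|\langle v,u\rangle|\le x)\le x\sqrt d$ for every unit vector $u$. So a fixed net point with this separation passes each of the $4kd$ independent tests (9) with probability at most $3A\sqrt d/s$. A union bound gives
$$\Pr\big(R_{j+1}>(s+2)\tau\big)\le(s_0/s)^{4kd},\qquad s_0=3A\sqrt d\,(3A/\lambda)^{1/4}.$$
Integrating, $\mathbb E(R_{j+1}/\tau-2)_+^2\le2s_0^2$. Therefore
$$\mathbb ER_{j+1}^2\le5s_0^2\tau^2\le10s_0^2(\lambda^2R_j^2+\xi_j^2)\le\tfrac12R_j^2+10s_0^2\xi_j^2,$$
where the last step uses $\lambda=1/(100dA^2)$.

Since $R_0=0$ and $n,A,s_0\le G^C$, summing over windows gives $\sum_j\mathbb ER_j^2\le G^CQ$. Finally, for $j=\lfloor(t-k)/n\rfloor$ we have $t-jn\le2n$. So (8) gives
$$|\mathbf g_t-\boldsymbol\mu_t|\le A^2\Big(R_j+\sum_{jn<i\le t}\|e_i\|\Big).$$
Squaring and summing proves the lemma. ∎

### B. Proof of Lemma 4.2

**A kernel computable from projections.** Fix a smooth even probability density $b$ supported in $[-1,1]$. The density $q_0(x)=\prod_{i=1}^d\sqrt d\,b(\sqrt dx_i)$ is supported in $\mathbb B$. Its Fourier transform is $\hat q_0(w)=\prod_i\hat b(w_i/\sqrt d)$. Using $1+\|w\|\le\sqrt d\prod_i(1+|w_i|/\sqrt d)$, we get
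$$\int(1+\|w\|)\,|\hat q_0(w)|\,dw\le(C\sqrt d)^d.$$
Hence the function
$$h(s)=(2\pi)^{-d}\int\cos(\|w\|s)\,\hat q_0(w)\,dw$$
has supremum norm and Lipschitz constant at most $(C\sqrt d)^d$. By Fourier inversion, $\mathbb E_vh(\langle v,x\rangle)=\mathbb E_Oq_0(Ox)$, where $O$ is a uniformly random orthogonal matrix.

Put $\mathbf h(s)=\prod_{i\le k}h(s_i)$, which is $k(C\sqrt d)^{kd}$-Lipschitz. Then $\mathbf q(\mathbf x)=\mathbb E_{\mathbf v}\mathbf h(\mathbf v\cdot\mathbf x)$ is a probability density supported in $\{|\mathbf x|\le1\}$. That set has volume at most $(C/\sqrt d)^{kd}$.

**Decomposition into scales.** Let $\psi(\mathbf a)=\phi(\boldsymbol\mu+\mathbf a)-\phi(\boldsymbol\mu)$. Let $r_j=2^{1-j}$ for $0\le j\le J=\lceil\log_2(2\Lambda T)\rceil$. Let $w_j$ be the piecewise linear hat that equals one at $r_j$ and vanishes outside $(r_j/2,2r_j)$. The hats sum to one on $[r_J,2]$, and to at most one below $r_J$.

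Set $\psi_j(\mathbf a)=w_j(|\mathbf a|)\psi(\mathbf a)$. Then $\psi_j$ is $5\Lambda$-Lipschitz and bounded by $2\Lambda r_j$. For $|\mathbf a|\le2$,
$$\Big\|\psi(\mathbf a)-\sum_j\psi_j(\mathbf a)\Big\|\le\Lambda r_J\le1/T.$$

**The decoder.** With $\sigma_j=\varepsilon r_j/(40\Lambda)$, define
$$\Psi(\mathbf v,s)=\phi(\boldsymbol\mu)+\sum_{j=0}^J\sigma_j^{-kd}\int\psi_j(\mathbf c)\Big[\mathbf h\Big(\frac{s-\mathbf v\cdot\mathbf c}{\sigma_j}\Big)-\mathbf h\Big(\frac{-\mathbf v\cdot\mathbf c}{\sigma_j}\Big)\Big]d\mathbf c.$$
Clearly $\Psi(\mathbf v,0)=\phi(\boldsymbol\mu)$. Let $\tilde\psi_j$ be the convolution of $\psi_j$ with $\sigma_j^{-kd}\mathbf q(\cdot/\sigma_j)$. Then $\|\tilde\psi_j-\psi_j\|\le5\Lambda\sigma_j=\varepsilon r_j/8$ everywhere, and both functions vanish on $|\mathbf a|\le r_j/4$. Consequently
$$\mathbb E_{\mathbf v}\Psi(\mathbf v,\mathbf v\cdot\mathbf a)=\phi(\boldsymbol\mu)+\sum_j\tilde\psi_j(\mathbf a).$$
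The bias is at most $1/T+\sum_{j:\,r_j<4|\mathbf a|}\varepsilon r_j/8\le1/T+\varepsilon|\mathbf a|$.

The Lipschitz constant of the $j$th summand in $s$ is at most
$$\sigma_j^{-kd-1}\cdot k(C\sqrt d)^{kd}\cdot2\Lambda r_j\cdot(2Cr_j/\sqrt d)^{kd}\le\Lambda(C'\Lambda/\varepsilon)^{kd+1}.$$
There are $J+1\lesssim\Lambda\log(2T)$ summands, which gives the stated $W$. ∎

### C. Proof of Theorem 4.3

**Feasibility.** A round $t>k$ lies outside the forced half with probability $1/2$. Given this, it is a bet with probability at least $3^{-k-1}$. So $\chi_t\le\chi$, and $\mathbb E\chi_t=1$ for $t>k$.

The decoder's second argument has norm at most two, so $\|\hat m_t\|\le3W$. Also $\|\hat g_b\|\le6dk$. For small $c_0$ we therefore have $\|\gamma\chi_t\hat m_t\|\le1/d$ and $\eta\|\hat g_b\|\le1/(2d)$. By Lemma B.1, $y_t-s_t\in\mathcal K$, and the Hessians of consecutive blocks agree within a factor of two.

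Let $y_t^\circ$ and $H_t^\circ$ be the point and Hessian of the block before the one containing $t$. In the first block, use that block's own values. Put
$$U=\mathbb E\sum_t\|g_t\|_{H_t}^2,\qquad M=\mathbb E\sum_t\big(\|s_t\|^2+\|y_t-y_t^\circ\|^2\big).$$
Let $x^\star$ be the best comparator, and let $y^\star=(1-\delta/r)x^\star$. By convexity, smoothness and $\delta+\delta/r\le1/T$,
$$\mathbb E[\mathfrak R_T]\le\underbrace{\mathbb E\sum_t\langle g_t,y_t-y^\star\rangle}_{\text{Term (A)}}-\underbrace{\mathbb E\sum_t\langle g_t,s_t\rangle}_{\text{Term (B)}}+\frac\beta2M+1.\tag{10}$$

**Term (A): the cost of estimating gradients.** Write $y_{(b)}$ and $H_{(b)}$ for the point and Hessian of block $b$. Let $\tilde g_b$ be $\hat g_b$ with $\ell_t$ replaced by $\langle g_t,v_t\rangle$. By (7), $\sum_b\|\hat g_b-\tilde g_b\|\le3$.

Each round is a gradient round with probability $1/6$. Given the earlier blocks, $\tilde g_b$ is therefore unbiased for the sum of $g_t$ over the block. Given also the marks, it is a sum of at most $k$ independent terms. Because $v_t$ is drawn from an eigenbasis, each term has mean $6g_t$ and expected squared $H_t$-norm $36d\|g_t\|_{H_t}^2$. Averaging over the marks gives $\mathbb E\sum_b\|\tilde g_b\|_{H_{(b)}}^2\le6\bar dU$. Hence
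$$\mathbb E\sum_b\|\hat g_b\|_{H_{(b)}}^2\le12\bar dU+18.\tag{11}$$
Taylor's theorem and Lemma B.1(1) give
$$\Phi(\theta_{b+1})\le\Phi(\theta_b)-\eta\langle\hat g_b,y_{(b)}\rangle+\eta^2\|\hat g_b\|_{H_{(b)}}^2.$$
Summing, and using Lemma B.1(3) and $12\eta\bar d=\gamma/64$,
$$\text{Term (A)}\le\frac3{2\eta}+\frac\gamma{64}U+C.\tag{12}$$

**Term (B): the profit from betting.** At a bet $t$, write $\mathbf a_t=\mathbf g_{t-1}-\boldsymbol\mu_{t-1}$ and $\bar m_t=\mathbb E[\hat m_t\mid\mathcal G]$. Given $\mathcal G$, the directions $\mathbf v_{t-1}$ are independent of $\boldsymbol\mu_{t-1}$. Definition 4.1 and (7) give
$$\|\bar m_t-\phi_t(\mathbf g_{t-1})\|\le\varepsilon\,\mathbb E\big[|\mathbf a_t|\,\big|\,\mathcal G\big]+\frac2T,\qquad\|\hat m_t-\phi_t(\mathbf g_{t-1})\|\le2W|\mathbf a_t|+\frac1T.\tag{13}$$
For $0\preceq H\preceq I$ we have $2\langle g,Hm\rangle\ge\|g\|_H^2-\|g-m\|^2$. Conditioning on $\mathcal G$, and then using (13) and Lemma B.2,
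$$\text{Term (B)}\ge\frac\gamma2\,\mathbb E\sum_t\chi_t\|g_t\|_{H_t}^2-\gamma\,\mathbb E\sum_t\chi_t\|e_t\|^2-\gamma\chi(2\varepsilon^2\kappa Q+8).\tag{14}$$

We next remove the weights $\chi_t$. For $t>k$, define $g_t^\circ$ and $e_t^\circ$ like $g_t$ and $e_t$, but with every gradient evaluated at $y_t^\circ$. The rounds $t-k,\dots,t$ lie in the current and previous blocks, so
$$\|g_t-g_t^\circ\|\le\beta\|y_t-y_t^\circ\|,\qquad\|e_t-e_t^\circ\|\le2\Lambda\beta\|y_t-y_t^\circ\|.$$
In particular, each of $\|g_t\|_{H_t}^2$ and $\|g_t^\circ\|_{H_t^\circ}^2$ is at most four times the other, plus $2\beta^2\|y_t-y_t^\circ\|^2$.

The weight $\chi_t$ depends only on the marks of these two blocks. It is therefore independent of $(g_t^\circ,e_t^\circ,H_t^\circ)$, and it has mean one. Passing to the circled quantities and back gives
$$U\le k+16\,\mathbb E\sum_t\chi_t\|g_t\|_{H_t}^2+10\chi\beta^2M,\qquad\mathbb E\sum_t\chi_t\|e_t\|^2\le4Q+24\chi\Lambda^2\beta^2M.$$
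Substituting into (14),
$$\text{Term (B)}\ge\frac\gamma{32}U-C\gamma\big(\omega Q+\chi+\chi\Lambda^2\beta^2M\big).\tag{15}$$
The profit in (15) is twice the variance cost in (12).

**Movement.** At a bet,
$$\|s_t\|\le\gamma\chi\big(\|g_t\|_{H_t}+\|e_t\|+\|\hat m_t-\phi_t(\mathbf g_{t-1})\|\big).$$
Lemma B.1(1) also gives $\|y_{(b+1)}-y_{(b)}\|^2\le2\eta^2\|\hat g_b\|_{H_{(b)}}^2$. Combining these bounds with (11), (13) and Lemma B.2,
$$M\lesssim\gamma^2\Xi\,(U+Q).\tag{16}$$
Since $\|x_i-y_i\|\le\|s_i\|+\delta$, we have
$$\|e_t\|\le\|\nabla f_t(x_t)-m_t\|+2\Lambda\beta\max_{t-k\le i\le t}(\|s_i\|+\delta).$$
As $\Lambda\beta\delta\le1/T$, this yields
$$Q\lesssim1+\bar S_T+k\Lambda^2\beta^2M.\tag{17}$$
Now $\gamma\beta\Xi\le c_0$ and $k\Lambda^2\le\Xi$. For small $c_0$, substituting (17) into (16) and rearranging gives $M\lesssim\gamma^2\Xi(U+1+\bar S_T)$. Thus
$$\beta M\lesssim c_0\gamma\,(U+1+\bar S_T).\tag{18}$$

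**Combining the terms.** Insert (12), (15) and (17) into (10). Both $\gamma\chi\Lambda^2\beta$ and $\gamma\omega k\Lambda^2\beta$ are at most $c_0$, so every coefficient of $M$ is $O(\beta)$. Also $\gamma\chi\le1$ and $\gamma\omega\le1$. Therefore
$$\mathbb E[\mathfrak R_T]\le\frac{C\bar d}\gamma+C\gamma\omega\bar S_T-\frac\gamma{64}U+C\beta M.$$
By (18), for small $c_0$ the negative term absorbs the contribution of $U$ to $C\beta M$. This proves the theorem. ∎

### D. Proof of Theorem 4.4

Choose $\gamma=\min\{\gamma_0,\sqrt{\bar d/(\omega S)}\}$. Theorem 4.3 gives
$$\mathbb E[\mathfrak R_T]\lesssim\sqrt{\omega\bar dS}+(1+\beta)\,d\bar d\,\Xi.$$

For (a), use Lemma 4.2 with $\varepsilon=(\chi\kappa)^{-1/2}$. Then $\omega=2$. Since $\chi,\kappa,\Lambda\le G^C$, we have $\Xi\le G^{Ckd}\log^2(2T)$.

For (b), use the constant decoder, with $\varepsilon=W=\Lambda$. Then $\omega,\Xi\le G^C$.

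Restoring units replaces $S$ by $S/L^2$ and $\beta$ by $\beta D/L$, and multiplies the regret by $LD$. ∎
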